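\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}[section]

\def\a{\alpha}
\def\m{\mu}
\def\one{\mathbf{1}}

\title{A Computational Limit on Error Bounds for Aggregation in Approximate Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study aggregation in discounted finite-state dynamic programming, assuming that each aggregate state disaggregates within its own footprint. Li and Bertsekas \cite{LB25} bounded the error by $\epsilon/(1-\a)$, where $\a$ is the discount factor and $\epsilon$ is the largest variation of the optimal cost function over a footprint. We ask how far the factor $1/(1-\a)$ can be reduced by using all the problem data except the costs. For every fixed rational $\a$ and every fixed $\delta\in(0,1)$, we show that it is NP-hard to tell whether the best factor valid for all costs is at most $1+\delta$ or at least $(1-\delta)/(1-\a)$. This holds even if each state has two controls and lies in two footprints. We also separate soft from hard aggregation. With $\a$ fixed and two controls, the best factor for the error at the aggregate states can be approximated in polynomial time within a constant ratio for hard aggregation, but not for soft aggregation unless $\mathrm{P}=\mathrm{NP}$.
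\end{abstract}

\section{The Framework and the Error Constant}\label{sec:intro}

Consider a Markovian decision problem with states $1,\ldots,n$, finite control sets $U(i)$, transition probabilities $p_{ij}(u)$, real costs $g(i,u,j)$, and discount factor $\a\in(0,1)$. A policy $\m$ selects a control $\m(i)\in U(i)$ at each state, and $P_\m$ is its transition matrix. The optimal cost vector $J^*$ is the unique fixed point of the operator
$$(TJ)(i)=\min_{u\in U(i)}\sum_{j=1}^np_{ij}(u)\big(g(i,u,j)+\a J(j)\big).$$
We write $\|\cdot\|$ for the maximum norm and $\one$ for a vector of ones.

An aggregation architecture \cite{Ber12} has a set ${\cal A}$ of $m$ aggregate states and two matrices whose rows are probability distributions: the $m\times n$ matrix $D$ of \emph{disaggregation probabilities} $d_{xi}$, and the $n\times m$ matrix $\Phi$ of \emph{aggregation probabilities} $\phi_{jx}$. It approximates $J^*$ by $\tilde J$, where
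$$r^*=DT(\Phi r^*),\qquad \tilde J=\Phi r^*.$$
The first equation has a unique solution because its right side is a contraction. The \emph{footprint} of $x\in{\cal A}$ is $S_x=\{j\,|\,\phi_{jx}>0\}$. Throughout the paper we assume that
\begin{equation}\label{eq:support}
d_{xi}>0\quad\hbox{only if}\quad i\in S_x.
\end{equation}
Three types of architecture will be relevant:
\begin{itemize}
\item[(a)] \emph{Hard aggregation}: The footprints are disjoint.
\item[(b)] \emph{Soft aggregation} \cite{SJJ94}: The footprints may overlap. A natural choice of $D$, given by Bayes' rule with a uniform prior, is
\begin{equation}\label{eq:bayes}
d_{xi}=\frac{\phi_{ix}}{\sum_{j=1}^n\phi_{jx}}.
\end{equation}
\item[(c)] \emph{Representative states}: Each $x$ has a state $i_x$ with $d_{xi_x}=1$. We include in this definition the usual requirement $\phi_{i_xx}=1$.
\end{itemize}

For a vector $J$, let
$$\epsilon(J)=\max_{x\in{\cal A}}\ \max_{i,j\in S_x}|J(i)-J(j)|.$$
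Extending a result of Tsitsiklis and Van Roy \cite{TVR96} on hard aggregation, Li and Bertsekas \cite{LB25} proved that condition \eqref{eq:support} implies
\begin{equation}\label{eq:LB}
\|\tilde J-J^*\|\le\frac{\epsilon(J^*)}{1-\a}.
\end{equation}
They remarked that the bound can be poor, because it involves the footprints but not the values of the $\phi_{jx}$. It does not involve the transition probabilities either. One would like to replace $1/(1-\a)$ with a factor that takes these numbers into account.

To make this precise, we call a \emph{model} the collection $(U,p,\a,\Phi,D)$ of all the data except the costs. We denote by $C$ and $K$ the smallest numbers, depending on the model, such that
\begin{equation}\label{eq:CK}
\|\tilde J-J^*\|\le C\,\epsilon(J^*),\qquad \|r^*-DJ^*\|\le K\,\epsilon(J^*),\qquad\hbox{for all costs }g.
\end{equation}
Thus $C$ is the best possible replacement for $1/(1-\a)$, while $K$ measures the error at the aggregate states. We will see that $K/\a\le C\le 1+K$, so $K$ accounts for all growth of the error with the horizon.

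It is known that $1/(1-\a)$ is attained by some models \cite{TVR96}, but this does not exclude a formula that is accurate for every model. For a single policy, model-dependent bounds are well developed. They were given for projected equations by Yu and Bertsekas \cite{YB10} and Scherrer \cite{Sch10}, for off-policy evaluation by Amortila, Jiang, and Szepesv\'ari \cite{AJS23}, and for aggregated Markov chains by Michel and Siegle \cite{MS24}. For controlled systems, Van Roy \cite{VR06} showed that matching the disaggregation probabilities to the dynamics improves the performance guarantees. Even-Dar and Mansour \cite{EM03} proved hardness of finding a smallest approximately equivalent model. We know of no earlier hardness result for the error constant of a given architecture.

Our aim is to show that an accurate and efficiently computable replacement for $1/(1-\a)$ does not exist once there is a choice of control, unless $\mathrm{P}=\mathrm{NP}$. Models are given explicitly by rational numbers. For fixed rational $\a$ and fixed $\delta\in(0,1)$, we obtain the following results:
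\begin{itemize}
\item[(i)] It is NP-hard to distinguish $C\ge(1-\delta)/(1-\a)$ from $C\le1+\delta$, even if each state has two controls and lies in two footprints, and $D$ is given by Eq.~\eqref{eq:bayes} (Prop.~\ref{prop:main}). Unless $\mathrm{NP}=\mathrm{coNP}$, this also limits bounds that use a short, efficiently checkable certificate (Prop.~\ref{prop:cert}).
\item[(ii)] The same gap is NP-hard for hard aggregation, with a number of controls that depends on $\a$ and $\delta$. With two controls, the gap for hard aggregation persists up to a factor of order $\log\big(2/(1-\a)\big)$ (Prop.~\ref{prop:hard}).
\item[(iii)] For hard aggregation with at most $q$ controls per state, $K$ can be approximated in polynomial time within the ratio $8q/(1-\a)$ (Prop.~\ref{prop:sdp}). For the models in (i), no constant ratio is possible unless $\mathrm{P}=\mathrm{NP}$.
\end{itemize}

\section{The Best Error Constant}\label{sec:constant}

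We first eliminate the costs from the definition \eqref{eq:CK}, using a standard comparison argument. Let $\Delta=\Phi D-I$. By condition \eqref{eq:support}, $(\Phi D)_{ji}>0$ only if $i$ and $j$ share a footprint, so
\begin{equation}\label{eq:delta}
|(\Delta J)(j)|\le\big(1-(\Phi D)_{jj}\big)\,\epsilon(J)\le\epsilon(J).
\end{equation}
For a policy $\m$, the matrix $DP_\m\Phi$ is stochastic, so $I-\a DP_\m\Phi$ has a nonnegative inverse. We define
$$R_\m=\a(I-\a DP_\m\Phi)^{-1}DP_\m\Delta,$$
which is the unique solution of
\begin{equation}\label{eq:R}
R_\m=\a DP_\m(\Delta+\Phi R_\m).
\end{equation}
We will also use the one-stage quantity
$$\gamma=\max_\m\ \sup_{\epsilon(J)\le1}\|DP_\m\Delta J\|.$$
For a single Markov chain, $DP_\m\Delta$ is the error matrix used in \cite{MS24}.

\begin{proposition}[Formula for the Error Constants]\label{prop:formula}
We have
\begin{equation}\label{eq:formula}
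K=\max_\m\sup_{\epsilon(J)\le1}\|R_\m J\|,\qquad C=\max_\m\sup_{\epsilon(J)\le1}\|\Delta J+\Phi R_\m J\|,
\end{equation}
and
\begin{equation}\label{eq:ineq}
\frac K\a\le C\le1+K,\qquad \frac{\a\gamma}{1+\a}\le K\le\frac{\a\gamma}{1-\a}.
\end{equation}
Moreover, if $DP_\m\Delta J=\theta\one$ for some scalar $\theta$, policy $\m$, and $J$ with $\epsilon(J)\le1$, then $K\ge\a\theta/(1-\a)$.
\end{proposition}

\begin{proof}
Fix the costs and let $\rho=r^*-DJ^*$, so that
$$\tilde J-J^*=\Delta J^*+\Phi\rho,\qquad \rho=D(T\tilde J-TJ^*).$$
If $\m$ attains the minimum in $TJ^*$ and $\tilde\m$ attains it in $T\tilde J$, then
$$\a P_{\tilde\m}(\tilde J-J^*)\le T\tilde J-TJ^*\le\a P_\m(\tilde J-J^*).$$
Multiplying by $D$ and using the nonnegative inverses, we obtain
$$R_{\tilde\m}J^*\le\rho\le R_\m J^*.$$
Hence $K$ and $C$ are at most the right sides in Eq.~\eqref{eq:formula}.

Conversely, given $\m$ and $J$, let $r=DJ+R_\m J$ and $\Gamma=2\|\Phi r-J\|$. Set $g(i,u,j)=J(i)-\a J(j)$ for $u=\m(i)$, and add $\Gamma$ to this cost for every other $u$. Then $TJ=J$, so $J^*=J$. By the choice of $\Gamma$,
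$$T(\Phi r)=J+\a P_\m(\Phi r-J)=J+\a P_\m(\Delta J+\Phi R_\m J).$$
Equation \eqref{eq:R} now gives $DT(\Phi r)=r$, so $r^*=r$. This proves Eq.~\eqref{eq:formula}.

The bound $C\le1+K$ follows from Eqs.~\eqref{eq:delta} and \eqref{eq:formula}. Taking norms in Eq.~\eqref{eq:R} gives $K\le\a C$, $K\le\a\gamma+\a K$, and $\a\gamma\le K+\a K$. The last assertion holds because $(I-\a DP_\m\Phi)^{-1}\one=\one/(1-\a)$.
\end{proof}

The next proposition records some elementary consequences. Part (a) shows that the values of $\Phi$ and $D$ alone are of little use when $m$ is much smaller than $n$. A substantially better constant must therefore use the transition probabilities.

\begin{proposition}[Tractable Cases]\label{prop:easy}
\leavevmode
\begin{itemize}
\item[(a)] For given $\a$, $\Phi$, and $D$, the largest value of $C$ over all control sets and transition probabilities is $\omega/(1-\a)$, where
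$$\omega=1-\min_j(\Phi D)_{jj}\ge1-m/n.$$
\item[(b)] The constants $C$ and $K$ can be computed in polynomial time if there is one control per state, or if the architecture uses representative states.
\end{itemize}
\end{proposition}

\begin{proof}
(a) By Eq.~\eqref{eq:delta}, we have $\gamma\le\omega$ and $C\le\omega+K\le\omega/(1-\a)$. For equality, take $j$ that minimizes $(\Phi D)_{jj}$, let every state move to $j$, and let $J$ be $-1$ at $j$ and $0$ elsewhere. Then $DP_\m\Delta J=\omega\one$, so $C\ge K/\a\ge\omega/(1-\a)$. The inequality for $\omega$ follows from $\mathrm{tr}(\Phi D)=\mathrm{tr}(D\Phi)\le m$.

(b) With one policy, Eq.~\eqref{eq:formula} amounts to $m+n$ linear programs. With representative states, let $\chi$ be the indicator vector of the nonrepresentative states. Equation \eqref{eq:delta} gives $-\chi\le\Delta J\le\chi$ when $\epsilon(J)\le1$, and $J=-\chi$ gives $\Delta J=\chi$. The vectors in Eq.~\eqref{eq:formula} are nonnegative matrices times $\Delta J$, so this $J$ attains both suprema for every $\m$. It follows that $K=\|DY\|$ and $C=\|\chi+\Phi DY\|$, where
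$$Y=\max_\m\a P_\m(\chi+\Phi DY)$$
componentwise. This is the Bellman equation of a discounted problem, and can be solved by linear programming.
\end{proof}

\begin{example}[A Model with a Small Constant]\label{ex:small}
The soft version of the example in \cite{LB25} has two absorbing states, $D=I$, and a matrix $\Phi$ with $\theta\in(0,1)$ on the diagonal and $1-\theta$ off the diagonal. Since $\Delta\one=0$, it suffices in Eq.~\eqref{eq:formula} to take $J=(1/2,-1/2)$, an eigenvector of $\Phi$ with eigenvalue $2\theta-1$. We obtain
$$C=\frac{1-\theta}{1+\a-2\a\theta}<1,$$
so the bound \eqref{eq:LB} loses the whole factor $1/(1-\a)$. With one control, such a loss can always be detected efficiently. We show next that with two controls it cannot, unless $\mathrm{P}=\mathrm{NP}$.
\end{example}

\section{The Lower Bound for Soft Aggregation}\label{sec:soft}

We say that it is \emph{NP-hard to distinguish} a first property from a second if some polynomial-time map takes satisfiable 3SAT formulas to instances with the first property, and unsatisfiable formulas to instances with the second.

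\begin{proposition}[Hardness with Two Controls and Two Footprints]\label{prop:main}
Fix a rational $\a\in(0,1)$ and $\delta\in(0,1)$. Consider the models in which every state has two controls and lies in two footprints, and $D$ is given by Eq.~\eqref{eq:bayes}. Among these it is NP-hard to distinguish
\begin{equation}\label{eq:yes}
K\ge\frac{(1-\delta)\a}{1-\a}\quad\hbox{and}\quad C\ge\frac{1-\delta}{1-\a}
\end{equation}
from
\begin{equation}\label{eq:no}
K\le\delta\quad\hbox{and}\quad C\le1+\delta.
\end{equation}
\end{proposition}

We reduce from the \emph{label cover} problem. An instance with $k$ labels is a bipartite graph with sides $V$ and $W$, together with a map $\pi_{vw}:\{1,\ldots,k\}\to\{1,\ldots,k\}$ for each edge $(v,w)$. All vertices on the same side have the same positive degree. Labels $a_v$, $v\in V$, and $b_w$, $w\in W$, satisfy the edge $(v,w)$ if $\pi_{vw}(a_v)=b_w$. The \emph{value} of the instance is the largest fraction of edges that a labeling can satisfy. We use the following consequence of the PCP theorem \cite{AS98,ALMSS98} and parallel repetition \cite{Raz98}; see \cite{Fei98} for the regularity of the graph.

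\begin{quote}
\emph{There is an absolute constant $c_0$ such that for each $\tau\in(0,1)$ there exists $k\le(2/\tau)^{c_0}$ for which it is NP-hard to distinguish instances with $k$ labels and value $1$ from those with value at most $\tau$.}
\end{quote}

Reductions from label cover to norm maximization, with labels recovered from Fourier coefficients, are well established \cite{Has01,GRSW16,BLN21}. The difficulty here is that a choice between two controls cannot select one of $k$ labels. We let the vector $J$ make this selection instead. Overlapping footprints are arranged in chains, along which $\Phi D$ moves the state in one direction, and the chains join neighboring points of a $k$-dimensional grid. The constraint $\epsilon(J)\le1$ then forces $J$ to act, on average over the grid, like a linear function whose gradient lies in the unit $\ell_1$ ball. The extreme points of this ball, up to sign, are the labels. The averaging step is a discrete version of a device from Banach space theory; see Godefroy and Kalton \cite{GK03}.

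\begin{proof}[Proof of Prop.~\ref{prop:main}]
Let $\delta'=\delta(1-\a)$ and $\tau=(\delta'/2)^2$, and let $k$ be the corresponding number of labels. Fix an integer $L\ge(8k^2+16)/\delta'$, and let $\eta=1/(L+1)$. These are constants, independent of the label cover instance.

\medskip\noindent\emph{Step 1: The model.}
Let $B=\{0,\ldots,L+1\}^k$ and $B_0=\{1,\ldots,L\}^k$. We use three kinds of objects:
\begin{itemize}
\item[] A \emph{junction} is a pair $(v,\xi)\in V\times B$.
\item[] A \emph{link} is a triple $e=(v,\xi,h)$, where $v\in V$, $h\in\{-1,0,1\}^k$ is nonzero, and $\xi,\xi+h\in B$.
\item[] A \emph{tag} is a pair $(w,z)\in W\times\{-1,1\}^k$.
\end{itemize}
For each link $e$ and each $\ell=0,\ldots,L+1$, we create a set $Z_{e,\ell}$ containing $L^{2\ell}$ states of each tag. The state space is the disjoint union of these sets.

The aggregate states are the junctions, together with elements $x_{e,\ell}$ for each link $e$ and $\ell=0,\ldots,L$. For $e=(v,\xi,h)$ we also write
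$$x_{e,-1}=(v,\xi),\qquad x_{e,L+1}=(v,\xi+h).$$
A state in $Z_{e,\ell}$ has aggregation probability $1-\eta$ for $x_{e,\ell}$ and $\eta$ for $x_{e,\ell-1}$, so it lies in exactly two footprints. The matrix $D$ is given by Eq.~\eqref{eq:bayes}.

The controls are $u=\pm1$. From a state with tag $(w,z)$, under control $u$, we draw independently and uniformly a neighbor $v$ of $w$, a point $\xi\in B_0$, and an index $\ell\in\{1,\ldots,L\}$. We set
\begin{equation}\label{eq:h}
h_a=u\,z_{\pi_{vw}(a)},\qquad a=1,\ldots,k,
\end{equation}
and move to a uniformly chosen state of $Z_{e,\ell}$, where $e=(v,\xi,h)$. The model has $O(|V|\,|W|)$ states and can be written down in polynomial time.

\medskip\noindent\emph{Step 2: The one-stage error.}
For $0\le\ell\le L$, the footprint of $x_{e,\ell}$ is $Z_{e,\ell}\cup Z_{e,\ell+1}$. Equation \eqref{eq:bayes} weighs these two sets in the ratio $(1-\eta):\eta L^2$, which equals $\eta:(1-\eta)$, and is uniform within each set.

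Fix $J$ and $e$. Let $\bar J_\ell$ be the mean of $J$ over $Z_{e,\ell}$, and let $s_\ell=\bar J_{\ell+1}-\bar J_\ell$ for $\ell=0,\ldots,L$. For $j\in Z_{e,\ell}$ with $1\le\ell\le L$, we have
\begin{align*}
(\Phi DJ)(j)&=(1-\eta)^2\bar J_{\ell+1}+2\eta(1-\eta)\bar J_\ell+\eta^2\bar J_{\ell-1}\\
&=\bar J_\ell+(1-\eta)^2s_\ell-\eta^2s_{\ell-1}.
\end{align*}
Consequently, for every aggregate state $x$ and policy $\m$,
\begin{equation}\label{eq:G}
(DP_\m\Delta J)(x)=E[G_e],\qquad G_e=\frac1L\sum_{\ell=1}^L\big((1-\eta)^2s_\ell-\eta^2s_{\ell-1}\big).
\end{equation}
Here $e$ is the random link obtained by drawing a state $i$ according to $d_{xi}$ and making one transition with control $\m(i)$.

\medskip\noindent\emph{Step 3: Instances of value 1.}
Suppose that labels $a_v$, $b_w$ satisfy every edge. Let $\m$ apply the control $z_{b_w}$ at each state with tag $(w,z)$. By Eq.~\eqref{eq:h}, every link $(v,\xi,h)$ entered under $\m$ has $h_{a_v}=1$. Define
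$$J(j)=(L+1)\,\xi_{a_v}+\ell\,h_{a_v},\qquad j\in Z_{e,\ell},\quad e=(v,\xi,h).$$
On the footprint of a junction $(v,\xi)$, this vector has the constant value $(L+1)\xi_{a_v}$. On every other footprint it varies by at most $1$. Thus $\epsilon(J)\le1$.

On each link entered under $\m$, all the $s_\ell$ equal $1$, so Eq.~\eqref{eq:G} gives
$$DP_\m\Delta J=(1-2\eta)\one.$$
Since $2\eta\le\delta$, Prop.~\ref{prop:formula} yields Eq.~\eqref{eq:yes}.

\medskip
In the remaining steps the instance has value at most $\tau$. We fix arbitrary $x$, $\m$, and $J$ with $\epsilon(J)\le1$, and bound the expectation in Eq.~\eqref{eq:G}.

\medskip\noindent\emph{Step 4: From links to the grid.}
Define
$$F_v(\xi)=\frac{(DJ)(v,\xi)}{L+3},\qquad v\in V,\ \xi\in B.$$
For a link $e=(v,\xi,h)$, extend the sequence $s_0,\ldots,s_L$ by
$$s_{-1}=\bar J_0-(DJ)(v,\xi),\qquad s_{L+1}=(DJ)(v,\xi+h)-\bar J_{L+1}.$$
Each of these $L+3$ numbers is a difference of two averages of $J$ within one footprint, so it lies in $[-1,1]$. Their mean is $F_v(\xi+h)-F_v(\xi)$. Hence, for every link,
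\begin{equation}\label{eq:lip}
|F_v(\xi+h)-F_v(\xi)|\le1.
\end{equation}
The mean of $s_1,\ldots,s_L$ differs from the mean of all $L+3$ numbers by at most $6/(L+3)$. It differs from $G_e$ by at most $1-(1-\eta)^2+\eta^2=2\eta$. Therefore
\begin{equation}\label{eq:GF}
\big|G_e-\big(F_v(\xi+h)-F_v(\xi)\big)\big|\le\frac8L.
\end{equation}

\medskip\noindent\emph{Step 5: Averaging over the grid.}
Fix $v$, and let $\xi$ be uniform on $B_0$. Denote the $a$th unit vector by $\iota_a$, and set
$$\partial_a(\zeta)=F_v(\zeta+\iota_a)-F_v(\zeta)\quad\hbox{if }\zeta,\zeta+\iota_a\in B,\qquad \lambda_a=E[\partial_a(\xi)].$$
We have $|\partial_a|\le1$ by Eq.~\eqref{eq:lip}. For fixed $h\in\{-1,1\}^k$, changing one coordinate at a time gives
$$F_v(\xi+h)-F_v(\xi)=\sum_{a=1}^kh_a\,\partial_a(\xi+o_a),$$
where $o_a=\big(h_1,\ldots,h_{a-1},\min\{h_a,0\},0,\ldots,0\big)$. All points involved lie in $B$. At most a fraction $k/L$ of the points of $B_0+o_a$ are outside $B_0$, so $E[\partial_a(\xi+o_a)]$ is within $2k/L$ of $\lambda_a$. Summing over $a$, we obtain
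\begin{equation}\label{eq:linear}
\bigg|E\big[F_v(\xi+h)-F_v(\xi)\big]-\sum_{a=1}^k\lambda_ah_a\bigg|\le\frac{2k^2}L.
\end{equation}
By choosing each $h_a$ to have the sign of $\lambda_a$ and using Eq.~\eqref{eq:lip}, we see that $\sum_a|\lambda_a|\le1+2k^2/L$.

Now return to the random link $e=(v,\xi,h)$ of Eq.~\eqref{eq:G}. The point $\xi$ is uniform on $B_0$ and independent of $(v,h)$. Let
$$M_v=\max_{a=1,\ldots,k}\big|E[h_a\,|\,v]\big|\le1.$$
Equations \eqref{eq:GF} and \eqref{eq:linear} give
\begin{equation}\label{eq:M}
\big|E[G_e\,|\,v]\big|\le\Big(1+\frac{2k^2}L\Big)M_v+\frac{2k^2+8}L\le M_v+\frac{\delta'}2.
\end{equation}

\medskip\noindent\emph{Step 6: Recovering a labeling.}
The aggregation probabilities do not depend on tags, so the tag $(w,z)$ of the state $i$ drawn according to $d_{xi}$ is uniform. Thus $(v,w)$ is a uniformly distributed edge, independent of $z$. Let
$$f_w(z)=E[\m(i)\,|\,w,z],\qquad \hat f_w(b)=2^{-k}\sum_{z\in\{-1,1\}^k}f_w(z)\,z_b.$$
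Since $|f_w|\le1$ and the functions $z\mapsto z_b$ are orthonormal, we have $\sum_b\hat f_w(b)^2\le1$. Given the tag, $v$ is independent of $i$, so Eq.~\eqref{eq:h} yields
$$E[h_a\,|\,v]=E\big[\hat f_w(\pi_{vw}(a))\,\big|\,v\big].$$
Give each $v$ a label $a_v$ that attains $M_v$. Give each $w$ a random label that equals $b$ with probability at least $\hat f_w(b)^2$, for every $b$. The expected fraction of satisfied edges is at most $\tau$, so
$$\tau\ge E\big[\hat f_w(\pi_{vw}(a_v))^2\big]\ge\Big(E\big|\hat f_w(\pi_{vw}(a_v))\big|\Big)^2\ge\big(E[M_v]\big)^2.$$
Hence $E[M_v]\le\delta'/2$, and Eqs.~\eqref{eq:G} and \eqref{eq:M} give $|(DP_\m\Delta J)(x)|\le\delta'$. Since $x$, $\m$, and $J$ were arbitrary, $\gamma\le\delta(1-\a)$. Equation \eqref{eq:no} now follows from Eq.~\eqref{eq:ineq}.
\end{proof}

Error bounds often involve an auxiliary object, such as a weight vector, a Lyapunov function, or a coupling, which is easy to check but may be hard to find. Part (b) of the next proposition covers such bounds.

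\begin{proposition}[Limit on Computable Error Bounds]\label{prop:cert}
Fix $\a$ and $\delta$ as in Prop.~\ref{prop:main}, and let ${\cal M}$ range over the models of that proposition.
\begin{itemize}
\item[(a)] Let $\hat C({\cal M})$ be computable in polynomial time, and suppose that the bound $\|\tilde J-J^*\|\le\hat C({\cal M})\,\epsilon(J^*)$ holds for all ${\cal M}$ and all costs. Unless $\mathrm{P}=\mathrm{NP}$, there is a model with
$$C\le1+\delta,\qquad \hat C({\cal M})\ge\frac{1-\delta}{1-\a}.$$
\item[(b)] Let $\hat C({\cal M},\sigma)$ be computable in polynomial time, where $\sigma$ ranges over the strings of length at most a fixed polynomial in the size of ${\cal M}$. Suppose that it gives a valid bound for all ${\cal M}$, $\sigma$, and costs. Unless $\mathrm{NP}=\mathrm{coNP}$, there is a model with $C\le1+\delta$ and $\hat C({\cal M},\sigma)\ge(1-\delta)/(1-\a)$ for every $\sigma$.
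\end{itemize}
\end{proposition}

\begin{proof}
Validity of the bound means that $\hat C\ge C$. Suppose that no model as described exists, and apply the reduction of Prop.~\ref{prop:main} to a 3SAT formula. In case (a), the formula is unsatisfiable if and only if $\hat C({\cal M})<(1-\delta)/(1-\a)$, so $\mathrm{P}=\mathrm{NP}$. In case (b), it is unsatisfiable if and only if this inequality holds for some $\sigma$, so $\mathrm{NP}=\mathrm{coNP}$. (We may assume that $\delta$ is rational, by decreasing it.)
\end{proof}

\section{The Case of Hard Aggregation}\label{sec:hard}

When the footprints are disjoint, the grid is not available, and we let the controls select the labels. This requires more controls, but it also shows that optimizing $D$ does not remove the difficulty.

\begin{proposition}[Hardness for Hard Aggregation]\label{prop:hard}
Fix a rational $\a\in(0,1)$, and consider hard aggregation.
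\begin{itemize}
\item[(a)] For each $\delta\in(0,1)$ there is an integer $q$ such that, given a system with $q$ controls per state and a partition, it is NP-hard to distinguish the case where Eq.~\eqref{eq:yes} holds for every $D$ satisfying condition \eqref{eq:support} from the case where Eq.~\eqref{eq:no} holds for the $D$ that is uniform on each footprint.
\item[(b)] There is an absolute constant $c_1>0$ such that, with two controls per state and uniform $D$, it is NP-hard to distinguish
$$C\ge K\ge\frac{c_1}{(1-\a)\log\big(2/(1-\a)\big)}-\frac12\qquad\hbox{from}\qquad K\le C\le2.$$
\end{itemize}
\end{proposition}

\begin{proof}
(a) Take an integer $L\ge2$ and a label cover instance with $k$ labels. The states are
$$(w,z,s,v)\in W\times\mathbb{Z}_L^k\times\mathbb{Z}_L\times V.$$
The aggregate state of $(w,z,s,v)$ is $(w,z)$, and we now call $v$ its tag. The controls are the $q=kL$ pairs $(a,t)\in\{1,\ldots,k\}\times\mathbb{Z}_L$. From a state with tag $v$, under control $(a,t)$, we draw independently and uniformly a neighbor $w$ of $v$, a vector $z\in\mathbb{Z}_L^k$, and a tag $v'$. We then move to $(w,z,z_{\pi_{vw}(a)}+t,v')$.

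Suppose first that labels $a_v$, $b_w$ satisfy every edge, and let $D$ be any matrix satisfying condition \eqref{eq:support}. For $t\in\mathbb{Z}_L$, let $\m_t$ apply $(a_v,t)$ at the states with tag $v$. Let $J_t(w,z,s,v)$ be $-1$ if $s=z_{b_w}+t$, and $0$ otherwise. Then $\epsilon(J_t)\le1$, $P_{\m_t}J_t=-\one$, and $\sum_tJ_t=-\one$. The stochastic matrix $Q=DP_{\m_t}\Phi$ does not depend on $t$, so
$$\frac1L\sum_tR_{\m_t}J_t=\a(I-\a Q)^{-1}\frac1L\sum_t(QDJ_t+\one)=\Big(1-\frac1L\Big)\frac\a{1-\a}\,\one.$$
It follows that
\begin{equation}\label{eq:hardyes}
K\ge\max_t\|R_{\m_t}J_t\|\ge\Big(1-\frac1L\Big)\frac\a{1-\a}.
\end{equation}

Suppose next that the value is at most $\tau$, and let $D$ be uniform. Fix $x$, $\m$, and $J$ with $\epsilon(J)\le1$. Draw $i$ according to $d_{xi}$, let $v$ be its tag, let $(a,t)=\m(i)$, and let $(w,z,s,v')$ be the next state. Then $(v,w)$ is a uniformly distributed edge. Let $\nu_{wz}$ be the conditional distribution of $s$ given $(w,z)$, and let $\bar J(w,z,s)$ be the mean of $J$ over the tag. We have
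$$(DP_\m\Delta J)(x)=E\bigg[\sum_{s\in\mathbb{Z}_L}\Big(\frac1L-\nu_{wz}(s)\Big)\bar J(w,z,s)\bigg].$$
Since $\bar J(w,z,\cdot)$ varies by at most $1$, the Cauchy--Schwarz inequality gives
$$|(DP_\m\Delta J)(x)|\le\frac12E\bigg[\sum_s\Big|\nu_{wz}(s)-\frac1L\Big|\bigg]\le\frac12\bigg(L\,E\Big[\sum_s\nu_{wz}(s)^2\Big]-1\bigg)^{1/2}.$$
Let $b=\pi_{vw}(a)$, and let $(b',t')$ be a fresh sample from the conditional distribution of $(b,t)$ given $w$. The vector $z$ is uniform and independent of these variables, so
$$E\Big[\sum_s\nu_{wz}(s)^2\Big]=\Pr(z_b+t=z_{b'}+t')\le\Pr(b=b')+\frac1L.$$
Label each $v$ by an independent sample of $a$ given $v$, and each $w$ by an independent sample of $b$ given $w$. Since $a$ and $w$ are independent given $v$, the expected fraction of satisfied edges is $\Pr(b=b')$. This is at most $\tau$, and we conclude that
\begin{equation}\label{eq:hardno}
\gamma\le\tfrac12\sqrt{L\tau}.
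\end{equation}
Part (a) follows from Eqs.~\eqref{eq:ineq}, \eqref{eq:hardyes}, and \eqref{eq:hardno}, with $L\ge1/\delta$ and $\tau=\delta^2(1-\a)^2/L$.

(b) Start from the preceding model with $L=2$, $\tau=(1-\a)^2$, and uniform $D$. Let $N=\lceil\log_2(2k)\rceil$, and fix a map from the bit strings of length $N$ onto the $2k$ controls. For each $v\in V$ and each bit string $\sigma$ of length at most $N$, add a state $(v,\sigma)$ that forms a footprint by itself. The controls are now $u=0,1$, and the transitions are as follows:
\begin{itemize}
\item[] An old state with tag $v$ moves to $(v,\emptyset)$ under either control.
\item[] A state $(v,\sigma)$ with $|\sigma|<N$ moves to $(v,\sigma u)$.
\item[] A state $(v,\sigma)$ with $|\sigma|=N$ makes, under either control, the old transition for tag $v$ and the control encoded by $\sigma$.
\end{itemize}
Each new policy $\m$ determines an old policy that depends only on the tag, and every such old policy arises in this way.

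We have $\Delta J=0$ at the new states. Applying Eq.~\eqref{eq:R} $N+2$ times therefore shows that, at the old aggregate states, $R_\m J$ equals the corresponding vector of the old model with discount factor $\beta=\a^{N+2}$. At a new aggregate state, $R_\m J$ is a power of $\a$ times an average of $\Delta J+\Phi R_\m J$ over old states.

If the value is at most $\tau$ and $\epsilon(J)\le1$, Eqs.~\eqref{eq:ineq} and \eqref{eq:hardno} bound $|R_\m J|$ at the old aggregate states by $\sqrt{2\tau}/\big(2(1-\beta)\big)\le1$. Hence $\|\Delta J+\Phi R_\m J\|\le2$, so $C\le2$. If the value is $1$, we may use the policies $\m_t$, which depend only on the tag. Equation \eqref{eq:hardyes} gives
$$K\ge\frac\beta{2(1-\beta)}\ge\frac1{2(N+2)(1-\a)}-\frac12.$$
Finally, $k\le(2/\tau)^{c_0}$ implies $N+2\le(2c_0+4)\log_2\big(2/(1-\a)\big)$.
\end{proof}

We now show that the overlap of the footprints is essential for the statement about $K$ in Prop.~\ref{prop:main}. For a matrix $A$ with rows $A_l$, let
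$$\|A\|_*=\max_{s_l=\pm1}\Big\|\sum_ls_lA_l\Big\|_1.$$
By Grothendieck's inequality and semidefinite programming, a number between $\|A\|_*$ and $2\|A\|_*$ can be computed in polynomial time for any rational $A$; see Alon and Naor \cite{AN06}.

\begin{proposition}[A Computable Bound for Hard Aggregation]\label{prop:sdp}
For hard aggregation with at most $q$ controls per state, one can compute in polynomial time a number $\hat K$ such that
$$K\le\hat K\le\frac{8q}{1-\a}\,K.$$
\end{proposition}

\begin{proof}
For hard aggregation, condition \eqref{eq:support} gives $D\Phi=I$, so $\Delta\Phi=0$. Also, $\epsilon(J)\le1$ if and only if $\|J-\Phi r\|\le1/2$ for some $r$. Thus the supremum defining $\gamma$ may be taken over $\|J\|\le1/2$.

Number the controls at each state $1,\ldots,q$, with repetitions if needed. Fix $x$, and let $y_{iu}$ be the row vector $d_{xi}\big(p_{i1}(u),\ldots,p_{in}(u)\big)\Delta$. Then
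$$\gamma=\frac12\max_x\Gamma_x,\qquad\hbox{where }\ \Gamma_x=\max_\m\Big\|\sum_iy_{i\m(i)}\Big\|_1.$$
Let $A^x$ be the matrix whose rows are $\sum_iy_{i1}$ and the differences $y_{iu}-y_{i1}$, for all $i$ and $u\ge2$.

Each vector $\sum_iy_{i\m(i)}$ is the sum of a subset of these rows, and hence the average of two signed sums. Thus $\Gamma_x\le\|A^x\|_*$. On the other hand, for fixed $u$ and signs $s_i$, we have
$$\sum_is_i(y_{iu}-y_{i1})=\sum_iy_{i\m(i)}-\sum_iy_{i\m'(i)},$$
where $(\m(i),\m'(i))$ is $(u,1)$ if $s_i=1$, and $(1,u)$ otherwise. Thus $\|A^x\|_*\le(2q-1)\Gamma_x$.

By approximating each $\|A^x\|_*$, we obtain a number $\hat\gamma$ with $\gamma\le\hat\gamma\le4q\gamma$. In view of Eq.~\eqref{eq:ineq}, $\hat K=\a\hat\gamma/(1-\a)$ has the required property.
\end{proof}

For fixed $\a$ and two controls, $K$ can therefore be approximated within a constant ratio when each state lies in one footprint. When each state lies in two, Prop.~\ref{prop:main} with small $\delta$ excludes every constant ratio, unless $\mathrm{P}=\mathrm{NP}$. Hard and soft aggregation obey the same bound \eqref{eq:LB}, but they differ in how well their true error can be estimated.

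We note that our lower bounds are worst-case statements, obtained with large and specially designed models. They concern factors that are valid for all costs, and do not apply to bounds that use $g$ or the Bellman residual of $\tilde J$. It remains open whether the logarithm in Prop.~\ref{prop:hard}(b) can be removed. It would also be useful to find classes of controlled systems, beyond those of Prop.~\ref{prop:easy}(b), for which $C$ can be computed efficiently.

\end{document}
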